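\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Gt}{\widetilde{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Sketch Sizes for Iterative Fisher Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Fisher discriminant analysis (RFDA) can be solved by an iteration that replaces the data matrix, in each linear solve, with a few rescaled features. Chowdhury, Yang, and Drineas proved that $O(\ve^{-2}d_\lambda\ln d_\lambda)$ features make the error decay as $\ve^t$, where $d_\lambda$ is the effective degrees of freedom. They asked whether this sample size is tight, and whether changing the sample between iterations helps. In this paper, we determine the optimal worst-case sample size up to absolute constants, for any number of classes $c\le d_\lambda/2$. If one sample is reused, it is $\Theta(d_\lambda/\ve^2)$, even for two classes. If the sample may change, it is $\Theta(d_\lambda\min\{\sqrt c/\ve,\,1/\ve^2\})$. Thus, for a bounded number of classes, changing the sample squares the best contraction factor. The upper bound is an existence result, built on a structural condition that ties the sample to the current error. The lower bounds are explicit and apply to every selection rule, including rules that know the labels and the exact solution.
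\end{abstract}

\section{Introduction}

Fisher discriminant analysis looks for a linear map under which labeled data points separate by class. Let $A\in\R^{n\times d}$ hold $n$ points with $d$ features, centered at their mean $m$. Suppose the points fall into $c\ge2$ classes of sizes $n_1,\dots,n_c$. Define $\Omega\in\R^{n\times c}$ by $\Omega_{ij}=n_j^{-1/2}$ if point $i$ is in class $j$, and $\Omega_{ij}=0$ otherwise. For distance-based classification, RFDA with parameter $\lambda>0$ amounts to computing~\cite{ZDXJ}
\[
G=A^\top H^{-1}\Omega,\qquad H=AA^\top+\lambda I_n .
\]
We call $(A,\Omega,\lambda)$ an \emph{instance}. If $\sigma_1,\dots,\sigma_\rho$ are the non-zero singular values of $A$, its \emph{effective degrees of freedom} are $d_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$.

Chowdhury, Yang, and Drineas~\cite{CYD} approximate $G$ by repeatedly solving systems in which $AA^\top$ is replaced with $ASS^\top A^\top$ (see Algorithm~\ref{alg}). Let $\Gh_t$ be the estimate after $t$ iterations. For a suitable $S\in\R^{d\times s}$, their Theorem~1 bounds $\|(w-m)^\top(\Gh_t-G)\|_2$, for every test point $w$, by $\ve^t/\sqrt\lambda$ times the length of the projection of $w-m$ onto the row space of $A$. The columns of $\Gh_t-G$ lie in that space, so this guarantee is equivalent to
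\begin{equation}\label{eq:goal}
\|\Gh_t-G\|_2\le\frac{\ve^t}{\sqrt\lambda}\qquad\text{for all }t\ge1 .
\end{equation}
They obtain it by sampling and rescaling $O(\ve^{-2}d_\lambda\ln d_\lambda)$ features. Among their open problems are to improve this size or prove a matching lower bound, and to show that using a different sampling matrix in each iteration gives better bounds.

\subsection{Our Contributions}

We find the smallest number of features per iteration with which eqn.~\eqref{eq:goal} can hold. The features and their weights may be chosen in any manner, with full knowledge of the instance. Let $s_{\rm fixed}(k,c,\ve)$ be the least $s$ such that, on every instance with $c$ classes and $d_\lambda\le k$, a single sampling matrix with $s$ columns achieves eqn.~\eqref{eq:goal}. Define $s_{\rm varying}(k,c,\ve)$ in the same way, allowing a different matrix with $s$ columns in each iteration. Put
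\[
\psi(c,\ve)=\min\Big\{\frac{\sqrt c}{\ve},\ \frac1{\ve^2}\Big\}.
\]
Our main result is that, for all $c\ge2$, $k\ge2c$, and $0<\ve\le1/64$,
\begin{equation}\label{eq:main}
s_{\rm fixed}(k,c,\ve)=\Theta\big(k/\ve^2\big),\qquad
s_{\rm varying}(k,c,\ve)=\Theta\big(k\,\psi(c,\ve)\big).
\end{equation}
The constants are absolute. In particular, nothing depends on the rank or the condition number of $A$.

Eqn.~\eqref{eq:main} answers both questions. With one sample, only the logarithm can be removed from the bound of~\cite{CYD}. With changing samples the saving is polynomial: for two classes, $s$ features give a contraction factor of order $d_\lambda/s$ in place of $\sqrt{d_\lambda/s}$. The saving is governed by the number of classes, which plays no role in the sample sizes of~\cite{CYD}, and it disappears when $c$ reaches $\ve^{-2}$.

The upper bound (Theorems~\ref{thm:struct} and~\ref{thm:upper}) comes from splitting the spectrum at $\sigma_i^2=\theta\lambda$. Below this threshold, the regularizer damps the sampling error by a factor $O(\theta)$. Above it there are $O(d_\lambda/\theta)$ directions, and in each we cancel the sampling error exactly, at a cost of $c$ linear constraints on the weights. A sample of spectral accuracy $\eta$ then contracts the error by $O(\theta\eta)$ and has size about $(d_\lambda/\theta)(c+\eta^{-2})$. The two costs balance at $\eta\approx c^{-1/2}$. Since the constraints involve the current error, this is a statement about sketch size; we do not claim a faster solver.

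The lower bounds in eqn.~\eqref{eq:main} (Theorems~\ref{thm:first} and~\ref{thm:fixed}) use incidence matrices of complete bipartite graphs. The one for $s_{\rm varying}$ arises in the first iteration, so one might hope to evade it by planning several samples jointly and judging only the last iterate. Theorem~\ref{thm:horizon} shows that, for relative error and under a mild bound on the weights, planning $t$ iterations saves at most a factor $O(t^2\sqrt{\ln(1/\ve)})$.

\subsection{Prior Work}

The closest work is by Ma, Li, and Drineas~\cite{MLD}, who study the same iteration for ridge regression~\cite{CYDridge}. They show that fresh ridge leverage score samples of size $(1+\|A\|_2^2/\lambda)^2d_\lambda/\ve^2$ contract the root-mean-square error by $\ve$. This removes the logarithm when $\|A\|_2^2/\lambda$ is bounded. They also analyze oracle probabilities which, like our construction, depend on the current error. These improve the variance bound by a trajectory-dependent factor, observed to be near $2/\pi$. Kacham and Woodruff~\cite{KW22} use fresh oblivious sketches of size $O(n\log n+n/\ve^2)$ and prove lower bounds for oblivious distributions. All of these sizes grow as $\ve^{-2}$. For unregularized least squares with oblivious embeddings, Lacotte and Pilanci~\cite{LP} found no clear advantage in refreshing the sketch.

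The bound $s_{\rm fixed}=O(k/\ve^2)$ is not new. It follows from~\cite{CYD} and the extension by Cohen, Nelson, and Woodruff~\cite{CNW} of the sparsifiers of Batson, Spielman, and Srivastava~\cite{BSS}. Kacham and Woodruff~\cite{KW20} give optimal coresets for one ridge regression solve, measured by the objective value. The one-step estimate in our proof of Theorem~\ref{thm:fixed} is of that type. Label-aware selection for unregularized least squares is studied in~\cite{Borodow,Zhang}, with budgets tied to the dimension.

Several of our tools have earlier sources. Matching a few statistics exactly and controlling the remainder is the principle of balanced sampling~\cite{DT} and of kernel quadrature by recombination~\cite{HOL}. Sparsification by repeated partial coloring is due to Reis and Rothvoss~\cite{RR}. Lau, Wang, and Zhou~\cite{LWZ} incorporated linear constraints, using the potential method of Pesenti and Vladu~\cite{PV}. Lemma~\ref{lem:sparse} adapts this approach so that a trace replaces the dimension. The union bound in Lemma~\ref{lem:wegner} follows an idea of Srivastava, described in~\cite{MSS}.

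\subsection{Notations}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The thin SVD of $A\neq0$ is $U\Sigma V^\top$, with $V\in\R^{d\times\rho}$. Let $\Sigma_\lambda=\Sigma(\Sigma^2+\lambda I)^{-1/2}$, so that $\|\Sigma_\lambda\|_F^2=d_\lambda$. A \emph{sampling matrix} $S\in\R^{d\times s}$ has at most one non-zero entry in each column. The products $SS^\top$ are then exactly the non-negative diagonal matrices with at most $s$ non-zero entries. The letter $C$ denotes absolute constants.

\section{Iterative Approach}

Algorithm~\ref{alg} is the method of~\cite{CYD}, written with one sketching matrix per iteration.

\begin{algorithm}[H]
\caption{Iterative RFDA sketch~\cite{CYD}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} an instance $(A,\Omega,\lambda)$; sketching matrices $S_1,\dots,S_t$;
\State $L^{(1)}\gets\Omega$;
\For{$j=1$ \textbf{to} $t$}
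\State $Y^{(j)}\gets(AS_jS_j^\top A^\top+\lambda I_n)^{-1}L^{(j)}$;\quad $\Gt^{(j)}\gets A^\top Y^{(j)}$;
\State $L^{(j+1)}\gets L^{(j)}-\lambda Y^{(j)}-A\Gt^{(j)}$;
\EndFor
\State \textbf{Output:} $\Gh_t=\sum_{j=1}^t\Gt^{(j)}$;
\end{algorithmic}
\end{algorithm}

Let $G^{(j)}=G-\Gh_{j-1}$ be the error before iteration $j$, with $\Gh_0=0$. Let $Q_j$ be an orthonormal basis of its column space; it has at most $c$ columns. For $0<\theta\le1$, let $V_\theta$ consist of the columns of $V$ with $\sigma_i^2>\theta\lambda$. Our structural conditions are
\begin{gather}
\big\|\Sigma_{\theta\lambda}V^\top(S_jS_j^\top-I_d)\,[\,V\Sigma_{\theta\lambda}\ \ Q_j\,]\big\|_2\le\eta,\label{eq:c1}\\
V_\theta^\top(S_jS_j^\top-I_d)\,Q_j=0.\label{eq:c2}
\end{gather}
The first block of eqn.~\eqref{eq:c1} is the condition of~\cite{CYD}, imposed at the smaller parameter $\theta\lambda$.

\begin{theorem}\label{thm:struct}
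Let $0<\theta\le1$ and $0<\eta\le1/2$. If $S_j$ satisfies eqn.~\eqref{eq:c1}, then $\|G^{(j+1)}\|_2\le2\eta\|G^{(j)}\|_2$. If it also satisfies eqn.~\eqref{eq:c2}, then
\[
\|G^{(j+1)}\|_2\le4\theta\eta\,\|G^{(j)}\|_2 .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every instance and every $0<\ve<1$, there are sampling matrices $S_1,S_2,\dots$, each with at most $C(d_\lambda+c)\,\psi(c,\ve)$ columns, such that for all $t\ge1$,
\[
\|\Gh_t-G\|_2\le\ve^t\|G\|_2\le\frac{\ve^t}{2\sqrt\lambda}.
\]
\end{theorem}

In the following lower bounds, the instance is fixed first and the sketches may depend on it arbitrarily.

\begin{theorem}\label{thm:first}
Let $c\ge2$, $k\ge2c$, and $0<\ve\le1/64$. There is an instance with $c$ classes and $d_\lambda\le k$ on which every sampling matrix $S_1$ with at most $2^{-18}k\,\psi(c,\ve)$ columns gives $\|\Gh_1-G\|_2>\ve/\sqrt\lambda$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
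Let $c\ge2$ and $s\ge k\ge2$. There is an instance with $c$ classes and $d_\lambda\le k$ with the following property. For every matrix $S$ with at most $s$ non-zero rows, the choice $S_1=S_2=\dots=S$ gives
\[
\|\Gh_t-G\|_2\ge\frac1{\sqrt\lambda}\Big(\frac{k}{80\,s}\Big)^{\lceil t/2\rceil}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

Theorem~\ref{thm:fixed} covers sketches that form arbitrary linear combinations of $s$ selected features.

\begin{theorem}\label{thm:horizon}
Fix $c\ge2$, $t\ge1$, and $0<\ve\le1/2$. For every sufficiently large $k$, there is an instance with $c$ classes and $d_\lambda\le k$ with the following property. Let $S_1,\dots,S_t$ be sampling matrices with at most $s$ columns each and $AS_jS_j^\top A^\top\preceq\ve^{-1}H$. If $\|\Gh_t-G\|_2\le\ve^t\|G\|_2$, then
\[
s\ge\frac{k\,\psi(c,\ve)}{C\,t^2\sqrt{\ln(1/\ve)}} .
\]
\end{theorem}

The hypothesis on $S_j$ is weak: eqn.~\eqref{eq:c1} with $\eta\le1/2$, like either structural condition of~\cite{CYD}, already gives $AS_jS_j^\top A^\top\preceq\frac32H$.

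\paragraph{Satisfying conditions~\eqref{eq:c1} and~\eqref{eq:c2}.}
We need a spectral sparsifier that also obeys exact linear constraints. The next lemma is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
Let $Z\ne0$ have $d$ rows, with $\|Z\|_2\le1$ and $\|Z\|_F^2\le\kappa$. Let $0<\eta\le1$, and let $M$ linear functionals on $\R^d$ be given. There is a vector $w\in\R^d_{\ge0}$ with at most $C(\kappa/\eta^2+M+1)$ non-zero entries such that every functional vanishes at $w-\one$ and
\[
\|Z^\top(\diag(w)-I_d)Z\|_2\le\eta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We choose $S_1,S_2,\dots$ in order. At iteration $j$, apply Lemma~\ref{lem:sparse} with accuracy $\eta/2$ to $Z=2^{-1/2}[\,V\Sigma_{\theta\lambda}\ \ Q_j\,]$, and let $S_jS_j^\top=\diag(w)$. Here $\|Z\|_2\le1$ and $\|Z\|_F^2\le d_{\theta\lambda}+c$. This gives eqn.~\eqref{eq:c1}.

If $\ve\sqrt c>1$, take $\theta=1$, $\eta=\ve/2$, and no functionals. The sample has size $O((d_\lambda+c)/\ve^2)$.

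If $\ve\sqrt c\le1$, take $\theta=\ve\sqrt c$ and $\eta=1/(4\sqrt c)$, and use the entries of eqn.~\eqref{eq:c2} as the functionals. Each column of $V_\theta$ contributes at least $1/2$ to $d_{\theta\lambda}$, so $M\le2c\,d_{\theta\lambda}$. The sample has size
\begin{equation}\label{eq:refined}
O\big(c\,(d_{\theta\lambda}+c)\big).
\end{equation}
Since $d_{\theta\lambda}\le d_\lambda/\theta$ and $c\le\sqrt c/\ve$, this is $O((d_\lambda+c)\sqrt c/\ve)$.

In both cases, Theorem~\ref{thm:struct} gives $\|G^{(j+1)}\|_2\le\ve\|G^{(j)}\|_2$. Finally, $\|\Omega\|_2=1$ implies $\|G\|_2\le\max_i\sigma_i/(\sigma_i^2+\lambda)\le1/(2\sqrt\lambda)$.
\end{proof}

When the spectrum decays quickly, eqn.~\eqref{eq:refined} is much smaller than the worst-case bound. Also, the relative error bound uses no property of $\Omega$. With a single response vector, it gives $O((d_\lambda+1)/\ve)$ features per iteration for the ridge regression iteration of~\cite{CYDridge,MLD}.

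\paragraph{Proof of eqn.~\eqref{eq:main}.}
Theorems~\ref{thm:upper} and~\ref{thm:first} determine $s_{\rm varying}$. Theorem~\ref{thm:fixed}, with $t=2$ and $s=k/(81\ve^2)\ge k$, shows that $s_{\rm fixed}>k/(81\ve^2)$. Conversely, Theorem~1 of~\cite{CYD} gives eqn.~\eqref{eq:goal} whenever $\|\Sigma_\lambda V^\top(SS^\top-I_d)V\Sigma_\lambda\|_2\le\ve/2$. Lemma~\ref{lem:sparse} with $Z=V\Sigma_\lambda$ achieves this with $O(k/\ve^2)$ features. \qed

\section{Proof of Theorem~\ref{thm:struct}}

We start from the error recursion that underlies~\cite{CYD,MLD}.

\begin{lemma}\label{lem:rec}
Write $G^{(j)}=Vh_j$, and let $\Delta_j=V^\top(S_jS_j^\top-I_d)V$. Then
\[
h_{j+1}=(\Sigma_\lambda^{-2}+\Delta_j)^{-1}\Delta_jh_j .
\]
\end{lemma}

\begin{proof}
Since $L^{(j+1)}=L^{(j)}-HY^{(j)}$, induction gives $G^{(j)}=A^\top H^{-1}L^{(j)}$. Hence $h_j=\Sigma_\lambda^2\Sigma^{-1}U^\top L^{(j)}$. The matrix $\Sigma_\lambda^{-2}+\Delta_j=\lambda\Sigma^{-2}+V^\top S_jS_j^\top V$ is positive definite, and
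\[
V^\top\Gt^{(j)}=\Sigma\big(\Sigma V^\top S_jS_j^\top V\Sigma+\lambda I\big)^{-1}U^\top L^{(j)}
=(\Sigma_\lambda^{-2}+\Delta_j)^{-1}\Sigma_\lambda^{-2}h_j .
\]
Subtracting this from $h_j$ proves the claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:struct}.}
Let $B=\Sigma_{\theta\lambda}$, $E=B\Delta_jB$, and $J=B\Sigma_\lambda^{-2}B$. Then $\Sigma_\lambda^{-2}+\Delta_j=B^{-1}(J+E)B^{-1}$, so Lemma~\ref{lem:rec} reads
\begin{equation}\label{eq:factor}
h_{j+1}=B\,(I+J^{-1}E)^{-1}\,J^{-1}B\Delta_jh_j .
\end{equation}
The matrix $J^{-1}$ is diagonal, with entries
\[
(J^{-1})_{ii}=\frac{\sigma_i^2+\theta\lambda}{\sigma_i^2+\lambda}\le1 .
\]
Moreover, $\Delta_jh_j=V^\top(S_jS_j^\top-I_d)Q_jQ_j^\top G^{(j)}$. Thus eqn.~\eqref{eq:c1} gives $\|E\|_2\le1/2$ and $\|B\Delta_jh_j\|_2\le\eta\|h_j\|_2$. Since $\|B\|_2\le1$ and $\|(I+J^{-1}E)^{-1}\|_2\le2$, the first claim follows from eqn.~\eqref{eq:factor}.

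Under eqn.~\eqref{eq:c2}, row $i$ of $B\Delta_jh_j$ vanishes whenever $\sigma_i^2>\theta\lambda$. On all other rows, $(J^{-1})_{ii}\le2\theta$. Hence $\|J^{-1}B\Delta_jh_j\|_2\le2\theta\eta\|h_j\|_2$, which gives the second claim. \qed

\section{Hard Instances}

Our instances come from graphs. The data points are the vertices, and an edge $\{i,\ell\}$ supplies the column $e_i-e_\ell$ of $A$. Every column sums to zero, so $A$ is centered. The matrix $AA^\top$ is the Laplacian, and a sampling matrix selects a weighted subgraph.

If more classes are required than a construction uses, we add one isolated vertex for each. This only adds zero columns to $G$ and $\Gh_t$. We can also make $d\gg n$ by replacing each column of $A$ with $N$ copies scaled by $N^{-1/2}$. This changes neither $AA^\top$, nor the attainable matrices $AS$, nor the norms of $G$ and of the errors.

\subsection{Proof of Theorem~\ref{thm:first}}

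Consider the complete bipartite graph with $p$ \emph{hubs} and $q\ge p$ \emph{leaves}, and set $\lambda=q$. Let $K$ be its Laplacian. The kernel of $K$ is spanned by $\one$, and its other eigenvalues belong to $\{p,q,p+q\}$. Let $P\in\R^{(p+q)\times p}$ hold the indicator vectors of the hubs.

\begin{lemma}\label{lem:block}
Let $K_w$ be the Laplacian of a non-negatively weighted subgraph with at most $pq/4$ edges. Put $F=(K+\lambda I)^{-1}P$ and $Y=(K_w+\lambda I)^{-1}P$. Then
\[
\tr\big((Y-F)^\top K(Y-F)\big)\ge\frac{p^2}{512\,q^3}.
\]
\end{lemma}

\begin{proof}
We have $\one^\top Y=\one^\top F=\lambda^{-1}\one^\top P$. Hence the trace is at least $p\|Y-F\|_F^2$, and it suffices to show that $\|Y-F\|_F^2\ge p/(512q^3)$.

Let $F_h,Y_h\in\R^{p\times p}$ consist of the hub rows of $F$ and $Y$. If $\|Y_h-F_h\|_2>1/(8q)$, we are done because $p\le q$. So assume $\|Y_h-F_h\|_2\le1/(8q)$. The hub block of $K+\lambda I$ is $2qI$, so the Schur complement formula gives $F_h\succeq I/(2q)$. Therefore $\sigma_{\min}(Y_h)\ge3/(8q)$.

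Now fix a leaf $\ell$. Row $\ell$ of the two linear systems gives
\[
F_{\ell*}=b^\top F_h,\qquad Y_{\ell*}=b_\ell^\top Y_h,
\]
where $b=\one/(p+q)\in\R^p$ and $b_\ell$ is supported on the neighbors of $\ell$ in the subgraph. At least $q/2$ leaves have at most $p/2$ such neighbors. For each of them, $\|b_\ell-b\|_2\ge\|b\|_2/\sqrt2$, and so
\[
\|Y_{\ell*}-F_{\ell*}\|_2=\|(b_\ell-b)^\top Y_h+b^\top(Y_h-F_h)\|_2
\ge\Big(\frac3{\sqrt2}-1\Big)\frac{\|b\|_2}{8q}\ge\frac{\sqrt p}{16\,q^2}.
\]
Summing the squares over these leaves proves the lemma.
\end{proof}

To prove the theorem, set
\[
p=\min\big\{c-1,\ \lfloor(64\ve)^{-2}\rfloor\big\},\qquad
q=\Big\lceil\frac{\sqrt p}{64\ve}\Big\rceil,\qquad
r=\Big\lfloor\frac k{2p}\Big\rfloor .
\]
Then $1\le p\le q<\sqrt p/(32\ve)$ and $r\ge k/(4p)$. Take $r$ disjoint copies of the graph. For $i\le p$, class $i$ consists of the $i$-th hub of every copy, and the leaves form one more class. We have $d_\lambda\le\|A\|_F^2/\lambda=2rp\le k$.

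Suppose $S_1$ has at most $rpq/8$ columns. Then at least $r/2$ copies contain at most $pq/4$ selected edges. On each copy, the first $p$ columns of $\Omega$ equal $r^{-1/2}P$. By Lemma~\ref{lem:block}, the first $p$ columns of $\Gh_1-G$ have total squared norm at least $p^2/(1024q^3)$. Hence
\[
\lambda\,\|\Gh_1-G\|_2^2\ge\frac{p}{1024\,q^2}>\ve^2 .
\]
Finally, $p\ge\frac12\min\{c,(64\ve)^{-2}\}$ gives $rpq/8\ge k\sqrt p/(2^{11}\ve)\ge2^{-18}k\,\psi(c,\ve)$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Take $r=\lfloor k/2\rfloor$ disjoint stars with $q=\lceil2s/r\rceil$ leaves each, and set $\lambda=q+1$. The hubs form one class and the leaves form another. Then $d_\lambda\le2rq/\lambda\le k$ and $\lambda\le8s/k+2\le10s/k$. The eigenvalues of $AA^\top$ are $0$, $1$, and $\lambda$.

Let $\omega$ be the unit vector with entries $q/\sqrt{rq\lambda}$ on the hubs and $-1/\sqrt{rq\lambda}$ on the leaves. It satisfies $H\omega=2\lambda\omega$. It is constant on classes, so $\omega=\Omega y$ for a unit vector $y$. Define
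\[
H_S=ASS^\top A^\top+\lambda I_n,\qquad T=I_n-H^{1/2}H_S^{-1}H^{1/2}.
\]
Algorithm~\ref{alg} gives $H^{-1/2}L^{(j+1)}=TH^{-1/2}L^{(j)}$, and therefore
\begin{equation}\label{eq:power}
(G-\Gh_t)\,y=(2\lambda)^{-1/2}A^\top H^{-1/2}\,T^t\omega .
\end{equation}

We first bound $\|T\omega\|_2$. At least $rq/2$ leaves $\ell$ have an edge whose row in $S$ is zero. For such a leaf, row $\ell$ of $H_S$ is $\lambda e_\ell^\top$. Thus $(H_S^{-1}\omega)_\ell=\omega_\ell/\lambda$, whereas $(H^{-1}\omega)_\ell=\omega_\ell/(2\lambda)$. Using $H\succeq\lambda I$, we get
\[
\|T\omega\|_2^2=2\lambda\,\|H^{1/2}(H^{-1}-H_S^{-1})\omega\|_2^2
\ge2\lambda^2\cdot\frac{rq}2\cdot\frac1{rq\lambda}\cdot\frac1{4\lambda^2}=\frac1{4\lambda}.
\]
Since $T$ is symmetric, Jensen's inequality for its spectral measure at $\omega$ gives $\|T^t\omega\|_2\ge(4\lambda)^{-t/2}$ for all $t$, and $\omega^\top T^t\omega\ge(4\lambda)^{-t/2}$ for even $t$.

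Let $t$ be even. The vector $\omega$ is an eigenvector of $AA^\top H^{-1}$ with eigenvalue $1/2$, so eqn.~\eqref{eq:power} yields
\[
\sqrt\lambda\,\|\Gh_t-G\|_2\ge\tfrac12\,\omega^\top T^t\omega\ge(8\lambda)^{-t/2}.
\]
Let $t$ be odd. The matrix $T$ vanishes on $\ker A^\top$, so $T^t\omega$ is orthogonal to this kernel. The non-zero eigenvalues of $AA^\top H^{-1}$ are at least $1/(2\lambda)$, so eqn.~\eqref{eq:power} yields
\[
\sqrt\lambda\,\|\Gh_t-G\|_2\ge(4\lambda)^{-1/2}\|T^t\omega\|_2\ge(4\lambda)^{-(t+1)/2}.
\]
In both cases, the theorem follows from $8\lambda\le80s/k$. \qed

\section{Conclusion and Open Problems}

We have determined how many features per iteration the guarantee of~\cite{CYD} requires, both for a reused sample and for changing samples. Three questions remain. The first is the exact dependence on $t$ when only the last iterate must be accurate, where Theorems~\ref{thm:upper} and~\ref{thm:horizon} differ by a factor $t^2\sqrt{\ln(1/\ve)}$. The second is the optimal size when the number of classes greatly exceeds $d_\lambda$. The third is whether eqn.~\eqref{eq:c2} can be enforced approximately, from an inexpensive estimate of the current error, in a way that lowers the total running time.

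\appendix

\section{Preliminary results}

The facts in this section are used only for Theorem~\ref{thm:horizon}.

\begin{proposition}[\cite{MP,SB}]\label{prop:mp}
Fix an integer $\mu\ge1$. Let $X=\rho^{-1}\sum_{i=1}^{\mu\rho}\tau_ig_ig_i^\top$, where the $g_i\in\R^\rho$ are independent standard Gaussian vectors. Suppose the deterministic weights $\tau_i\ge0$ are uniformly bounded and their empirical distribution converges weakly to $\nu$ as $\rho\to\infty$. Then the empirical spectral distribution of $X$ converges almost surely to a deterministic law. For $\operatorname{Im}z>0$, its Stieltjes transform $f=f(z)$ satisfies $\operatorname{Im}f>0$ and
\[
z=-\frac1f+\mu\int\frac{\tau}{1+\tau f}\,d\nu(\tau).
\]
\end{proposition}

We also use three standard Gaussian estimates. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. The singular values of a $d\times\rho$ standard Gaussian matrix, $d\ge\rho$, lie within $\sqrt\rho+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$. Finally, $\mathbb P(\chi^2_r\le ur)\le(eu)^{r/2}$ for $0<u<1$.

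\section{Proof of Theorem~\ref{thm:horizon}}

We first construct features for which no sample is accurate in many directions at once.

\begin{lemma}\label{lem:wegner}
Fix an integer $\mu\ge1$, a number $0<a\le1/(22\sqrt\mu)$, and $R\ge1$. For all large $\rho$ and $d=\lceil100/a^2\rceil\rho$, there is $V\in\R^{d\times\rho}$ with orthonormal columns such that:
\begin{enumerate}
\item[(i)] every row of $V$ has squared norm at least $\rho/(2d)$;
\item[(ii)] for every diagonal $W$ with entries in $[0,R]$, at most $\mu\rho$ of them non-zero, $V^\top WV$ has at most $22a\sqrt\mu\,\rho$ eigenvalues in $[1-a,1+a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants in this proof may depend on $\mu,a,R$. Let $\Gamma\in\R^{d\times\rho}$ be standard Gaussian and $V=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. With probability tending to one, the spectrum of $\Gamma^\top\Gamma/d$ lies in $[1-a,1+a]$ and all rows of $\Gamma$ have squared norm at least $3\rho/4$. This event implies (i).

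Let $X=\Gamma^\top W\Gamma/d$. On the same event, the min-max principle shows that each ordered eigenvalue of $X$ is that of $V^\top WV$ times a factor in $[1-a,1+a]$. Rounding the entries of $W$ down to multiples of $a/2$ changes $X$ by at most $a$ in norm. It therefore suffices to count the eigenvalues of $X$ in $[1-4a,1+4a]$ for the $e^{O(\rho)}$ rounded matrices $W$.

Let $\varphi$ equal one on $[1-4a,1+4a]$, vanish outside $[1-5a,1+5a]$, and interpolate linearly. The map $u\mapsto\varphi(u^2)$ is Lipschitz. By Mirsky's inequality, the vector of singular values of $d^{-1/2}W^{1/2}\Gamma$ is $\sqrt{R/d}$-Lipschitz in $\Gamma$ for the Frobenius norm. Hence $\tr\varphi(X)$ is $O(1)$-Lipschitz in $\Gamma$. It exceeds its mean by $a\rho$ with probability at most $e^{-\zeta\rho^2}$, for some $\zeta=\zeta(\mu,a,R)>0$. This survives the union bound over rounded $W$.

It remains to show that $\mathbb E\tr\varphi(X)\le21a\sqrt\mu\,\rho$ for large $\rho$, uniformly in $W$. If not, take a sequence of counterexamples. Along a subsequence, the empirical distribution of the $\mu\rho$ weights $\tau_i=W_{ii}\rho/d$ (padded with zeros) converges, so Proposition~\ref{prop:mp} applies. Taking imaginary parts in its equation gives
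\[
\mu\int\Big|\frac{\tau f}{1+\tau f}\Big|^2d\nu\le1,
\qquad\text{and hence}\qquad
|1+zf|=\Big|\mu\int\frac{\tau f}{1+\tau f}\,d\nu\Big|\le\sqrt\mu
\]
by the Cauchy--Schwarz inequality. At $z=1+5a\mathrm i$, this yields $|f|\le2\sqrt\mu$. The limiting law therefore gives $[1-5a,1+5a]$ mass at most $10a\operatorname{Im}f\le20a\sqrt\mu$. By bounded convergence, this is a contradiction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:horizon}.}
Let $\ell=\ln(1/\ve)$, $C_1=20000$, and
\[
\mu=\Big\lfloor\min\Big\{\frac{c-1}{C_1t\ell},\ \frac1{(C_1t\ve)^2}\Big\}\Big\rfloor .
\]

\emph{The case $\mu=0$.} Here $\psi(c,\ve)=O(t\sqrt\ell/\ve)$, so it suffices to prove $s\ge k/(8t\ve)$. Take the graph consisting of $r=\lfloor k/(2\ve)\rfloor$ disjoint edges, each directed from class one to class two, and set $\lambda=1/\ve$. Then $A^\top A=2I$, $d_\lambda\le k$, and the rows of $G$ are equal and non-zero. By Lemma~\ref{lem:rec} with $V=I$, the error row of an unselected edge is multiplied by $-2\ve$ in each iteration. If $ts\le r/2$, at least half of the edges are never selected. Then $\|\Gh_t-G\|_2\ge(2\ve)^t\|G\|_2/\sqrt2>\ve^t\|G\|_2$. Thus $s>r/(2t)\ge k/(8t\ve)$.

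\emph{The instance for $\mu\ge1$.} Set
\[
a=\frac1{44\,t\sqrt\mu},\qquad x=\frac{220\,\ve}a,\qquad\rho=\lfloor k/x\rfloor,\qquad R=2\ve^{-4}.
\]
The choice of $\mu$ ensures $\ve\le x\le1/2$. Take $V$ from Lemma~\ref{lem:wegner}. Since $a\ge440\ve$, we have $d/\rho\le\ve^{-2}$. Split $n=\rho+1$ points into $c$ non-empty classes. Let $A=\sigma UV^\top$, where $\sigma^2/(\sigma^2+\lambda)=x$ and $U$ is an orthonormal basis of $\one^\perp$. Then $A$ is centered and $d_\lambda=x\rho\le k$.

The columns of $\Omega$ are orthonormal and their span contains $\one$. Thus $(I-\one\one^\top/n)\Omega=\Omega_0O^\top$, where $\Omega_0$ and $O$ have $c-1$ orthonormal columns. Given any $\Xi\in\R^{\rho\times(c-1)}$ with orthonormal columns, we can choose $U$ so that $U^\top\Omega_0=\Xi$. Then $V^\top G=\|G\|_2\,\Xi O^\top$. With $W_j=S_jS_j^\top$, Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:product}
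\frac{\|\Gh_t-G\|_2}{\|G\|_2}=\|T(W_t)\cdots T(W_1)\,\Xi\|_2,\qquad
T(W)=I-\big((1-x)I+xV^\top WV\big)^{-1}.
\end{equation}
We will find $\Xi$ for which this exceeds $\ve^t$ for all admissible sequences with $s\le\mu\rho$.

\emph{Discretization.} The hypothesis on $S_j$ gives $xV^\top W_jV\preceq\ve^{-1}I$. By Lemma~\ref{lem:wegner}(i), the entries of $W_j$ are at most $2d/(\rho x\ve)\le R$. Since $x\le1/2$, we have $\|T(W)\|_2\le1$ and $\|T(W)-T(W')\|_2\le2\|W-W'\|_2$ for non-negative diagonal $W,W'$. Rounding all weights down to multiples of $\ve^t/(2t)$ therefore changes the product in eqn.~\eqref{eq:product} by at most $\ve^t$.

A rounded weight takes at most $1+4t\ve^{-t-4}\le\ve^{-2t-6}$ values. The number of supports of size $\mu\rho$ is at most $(ed/\rho)^{\mu\rho}\le\ve^{-4\mu\rho}$. Hence there are at most $\exp(12t^2\ell\mu\rho)$ rounded products.

\emph{Each product has many large singular values.} An eigenvalue $1+\delta$ of $V^\top WV$ corresponds to the eigenvalue $x\delta/(1+x\delta)$ of $T(W)$. If $|\delta|>a$, the latter has modulus at least $xa/2=110\ve$. By Lemma~\ref{lem:wegner}(ii), each factor of a rounded product $P=T_t\cdots T_1$ has at most $\rho/(2t)$ eigenvalues of smaller modulus.

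Consider the vectors $v$ such that, for each $j$, the vector $T_{j-1}\cdots T_1v$ is orthogonal to these exceptional eigenvectors of $T_j$. They form a subspace of dimension at least $\rho/2$, on which $\|Pv\|_2\ge(110\ve)^t\|v\|_2$. Let $\Pi$ project onto the top $\lceil\rho/2\rceil$ right singular vectors of $P$. It follows that $\|Pv\|_2\ge(110\ve)^t\|\Pi v\|_2$ for all $v\in\R^\rho$.

\emph{Choosing $\Xi$.} Let $\Xi=\Gamma_0(\Gamma_0^\top\Gamma_0)^{-1/2}$, where $\Gamma_0\in\R^{\rho\times(c-1)}$ is standard Gaussian. With probability tending to one, $\|\Gamma_0\|_2\le2\sqrt\rho$. On this event, $\|P\Xi\|_2\le2\ve^t$ implies that every column $g$ of $\Gamma_0$ satisfies $\|\Pi g\|_2^2\le16\cdot110^{-2t}\rho$. For a fixed $P$, the latter has probability at most
\[
\big(32e\cdot110^{-2t}\big)^{\rho(c-1)/4}\le e^{-t\rho(c-1)} .
\]
Since $12t\ell\mu\le(c-1)/2$, a union bound yields a matrix $\Xi$ with $\|P\Xi\|_2>2\ve^t$ for every rounded product $P$. For this $\Xi$, the quantity in eqn.~\eqref{eq:product} exceeds $\ve^t$ whenever $s\le\mu\rho$. An accurate sequence must therefore have
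\[
s>\mu\rho\ge\frac{\mu k}{2x}=\frac{k\sqrt\mu}{19360\,t\ve}\ge\frac{k\,\psi(c,\ve)}{C\,t^2\sqrt\ell},
\]
which concludes the proof. \qed

\section{Sampling with linear constraints}\label{app:sparse}

We prove Lemma~\ref{lem:sparse} by repeatedly discarding a constant fraction of the features. Each round uses the following partial coloring lemma.

\begin{lemma}\label{lem:color}
Let $z_1,\dots,z_N$ be vectors such that $P=\sum_iz_iz_i^\top\ne0$ satisfies $\|P\|_2\le2$ and $\tr P\le\kappa$. Let $\mathcal L\subseteq\R^N$ be a subspace of codimension at most $N/4$. There is $y\in\mathcal L\cap[-1,1]^N$, with at least $N/4$ coordinates in $\{-1,1\}$, such that $X(y)=\sum_iy_iz_iz_i^\top$ satisfies $\|X(y)\|_2\le192\sqrt{\kappa/N}$.
\end{lemma}

\begin{proof}
Restricting to the range of $P$, we may assume $P\succ0$. Let $\gamma=2048/N$ and $b=\sqrt{2\gamma\kappa}=64\sqrt{\kappa/N}$. For $y\in\mathcal L\cap[-1,1]^N$ and $u>\|X(y)\|_2$, define
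\[
R_\pm=(uI\pm X(y))^{-1},\qquad
\Psi(y,u)=u+\gamma\sum_\pm\tr(PR_\pm)-\frac bN\|y\|_2^2 .
\]
The function $\Psi$ tends to infinity as $u-\|X(y)\|_2\to0$ or $u\to\infty$, so it has a minimizer $(y,u)$. Comparison with $\Psi(0,b)\le2b$, and stationarity in $u$, give
\begin{equation}\label{eq:min}
u+\gamma\sum_\pm\tr(PR_\pm)\le3b,\qquad\gamma\sum_\pm\tr(PR_\pm^2)=1 .
\end{equation}
In particular, $\|X(y)\|_2\le3b$, as required. It remains to count the coordinates equal to $\pm1$.

The second derivative of $\Psi(\cdot,u)$ in a direction $\delta$ is $2\gamma\,\delta^\top\mathcal Q\delta-2b\|\delta\|_2^2/N$, where
\[
\delta^\top\mathcal Q\delta=\sum_\pm\tr\big(R_\pm PR_\pm\,X(\delta)\,R_\pm\,X(\delta)\big)\ge0 .
\]
We have $\mathcal Q_{ii}\le\alpha_i\beta_i$, with $\alpha_i=\sum_\pm z_i^\top R_\pm PR_\pm z_i$ and $\beta_i=\sum_\pm z_i^\top R_\pm z_i$. Eqn.~\eqref{eq:min} and $\|P\|_2\le2$ give $\sum_i\alpha_i\le2/\gamma$ and $\sum_i\beta_i\le3b/\gamma$. By the Cauchy--Schwarz inequality, $\sum_i\sqrt{\mathcal Q_{ii}}\le\sqrt{6b}/\gamma$. Hence all but at most $N/8$ indices satisfy
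\begin{equation}\label{eq:good}
\mathcal Q_{ii}\le\frac{384\,b}{\gamma^2N^2}.
\end{equation}

Suppose fewer than $N/4$ coordinates of $y$ equal $\pm1$. Consider the vectors in $\mathcal L$ supported on indices that satisfy eqn.~\eqref{eq:good} and $|y_i|<1$. They form a subspace of dimension at least $3N/8$. Since $\mathcal Q\succeq0$, its trace on this subspace is at most $384b/(\gamma^2N)$. So the subspace contains a unit vector $\delta$ with
\[
\gamma\,\delta^\top\mathcal Q\delta\le\frac{1024\,b}{\gamma N^2}=\frac b{2N}.
\]
Small steps along both $\delta$ and $-\delta$ are feasible, and the second derivative of $\Psi$ along $\delta$ is negative. This contradicts minimality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Add the functional $w\mapsto\sum_iw_i\|Z_{i*}\|_2^2$ to the given ones. Let $s_0=\max\{4(M+1),\,9\cdot10^6\kappa/\eta^2\}$, and start from $w=\one$.

While the support of $w$ has size $N>s_0$, apply Lemma~\ref{lem:color} to the vectors $z_i=\sqrt{w_i}\,Z_{i*}^\top$ on that support. Take $\mathcal L$ to be the set of $y$ for which all $M+1$ functionals vanish at $(w_iy_i)_i$. After replacing $y$ by $-y$ if necessary, at least $N/8$ coordinates equal $-1$. Replace each $w_i$ by $w_i(1+y_i)$.

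This keeps $w\ge0$ and preserves all the functionals, including the trace of $Z^\top\diag(w)Z$. It multiplies the support size by at most $7/8$, and it changes $Z^\top\diag(w)Z$ by at most $192\sqrt{\kappa/N}$ in norm. After any number of rounds, the accumulated change is at most
\[
192\sqrt{\kappa/s_0}\,\sum_{i\ge0}(7/8)^{i/2}\le3000\sqrt{\kappa/s_0}\le\eta .
\]
By induction, $\|Z^\top\diag(w)Z\|_2\le1+\eta\le2$ throughout, so Lemma~\ref{lem:color} applies in every round. The process ends with at most $s_0$ non-zero weights.
\end{proof}

\end{document}
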